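# The Optimal Bayes Regret of Gaussian Process Optimization with Exact Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization is often applied to deterministic objectives, such as computer simulations, under a Gaussian process prior. The natural measure of success is the expected gap between the maximum and the value found after $n$ evaluations. To our knowledge, the best possible decay of this gap was not known for any of the standard priors, including Brownian motion. We determine it up to constants in the exponent. For a Matérn prior of any smoothness $\nu>0$ in any dimension $d$, the optimal gap is $\exp(-\Theta(n^{2\nu/(2\nu+d)}))$. For the squared exponential prior, it is $\exp(-\Theta(n^{1+1/d}\log n))$. Neither result assumes anything about the shape of the function near its maximum. For Brownian motion with a data-dependent number of evaluations, we also find the leading constant: expected error $\epsilon$ takes $(1+o(1))\log^2(1/\epsilon)$ evaluations on average.

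## 1 Introduction

*Bayesian optimization* treats an unknown function as a draw from a prior and evaluates it at adaptively chosen points in order to find its maximum. The approach goes back to Kushner (1964), who used Brownian motion as the prior. Today it is used for engineering design and for tuning simulators, usually with a Matérn or squared exponential prior. In many of these applications the evaluations are exact.

The model defines an optimal algorithm, namely the one that minimizes the expected error under the prior. How small is that error after $n$ evaluations?

Existing analyses leave this question open. Fixed designs give bounds in expectation, but they do not exploit adaptivity. Adaptive methods converge exponentially fast on a function with a well-behaved peak, but their constants depend on that function. A bound in expectation must also cover rare draws with flat peaks, ridges, or many near-ties. These draws turn out to determine the answer.

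We give matching upper and lower bounds for both standard families. For Matérn priors, the main step is an exponential tail bound on the total number of near-optimal dyadic cubes across all scales. For the squared exponential prior, we bound the number of nearly independent near-optimal points. We then show that a constant number of extra evaluations at each design point raises the posterior standard deviation to a higher power everywhere. Finally, we obtain exact constants for Brownian motion when the algorithm may decide when to stop.

### 1.1 Related Work

The closest work concerns Brownian motion. Ritter (1990) showed that the best non-adaptive error has order $n^{-1/2}$. Calvin, Hefter, and Herzwurm (2017) attained every polynomial rate adaptively. Grill, Valko, and Munos (2018) found an $\epsilon$-optimal point with probability $1-\epsilon$ using $O(\log^2(1/\epsilon))$ evaluations on average. The best lower bound we know has order $\log(1/\epsilon)\log\log(1/\epsilon)$ (Calvin 2007). We show that the order $\log^2(1/\epsilon)$ is optimal for their criterion and for expected error, and we identify both constants.

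For general Gaussian processes, Grünewälder et al. (2010) proved polynomial bounds on the expected error, with a lower bound for a specially constructed prior. De Freitas, Smola, and Zoghi (2012), Kawaguchi, Kaelbling, and Lozano-Pérez (2015), and Tran-The et al. (2021) proved high-probability rates of exponential type under regularity assumptions near the maximizer. Those rates do not give the expected error. The worst case over a ball of the reproducing kernel Hilbert space (Bull 2011) and noisy evaluations (Scarlett 2018; Wang, Tan, and Scarlett 2022) are different problems, and their known optimal rates are polynomial.

Our algorithms use the familiar branch-and-bound principle, and counting near-optimal cells is the standard way to analyze it (Munos 2011). The new ingredients are the bounds on those counts. We credit the techniques behind them in Section 4.3.

## 2 Problem Formulation

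Let $f$ be a centered Gaussian process with continuous paths on a cube $\mathcal X\subset\mathbb R^d$. Let $\mathcal H$ be its reproducing kernel Hilbert space, and write $M=\max f$. We consider two kinds of prior.

- **Matérn type, with smoothness $\nu>0$.** Here $\mathcal X=[0,1]^d$, and $\mathcal H$ equals the Sobolev space $H^{\nu+d/2}(\mathcal X)$ with an equivalent norm. This includes every Matérn kernel.
- **Squared exponential (SE).** After rescaling, the kernel is $e^{-|x-y|^2/2}$ and $\mathcal X=[0,a_0]^d$ for some $a_0>0$.

Standard Brownian motion $W$ is covered by the first case with $d=1$ and $\nu=1/2$. Indeed, adding an independent standard normal constant to $W$ gives $\mathcal H=H^1[0,1]$. An algorithm can add this constant itself, or remove it with one evaluation.

A possibly randomized algorithm chooses points adaptively, observes the exact values of $f$, and outputs $\hat x\in\mathcal X$. Its *regret* is $\Delta=M-f(\hat x)$. The optimal Bayes regret is
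$$\mathcal R_n=\inf\ \mathbb E\Delta,$$
where the infimum is over algorithms that never use more than $n$ evaluations. We count evaluations only, not computation.

For a finite set $Z$, let $\Sigma_Z$ be the covariance matrix of $f$ on $Z$. The posterior standard deviation after evaluating $Z$ is
$$\sigma_Z(x)=\sup\{u(x):\ \|u\|_{\mathcal H}\le1,\ u|_Z=0\}.\tag{1}$$
As usual, the posterior is given by the same formulas when $Z$ is chosen adaptively. We write $\hat f$ for the current posterior mean. The constants $c,C>0$ depend only on the prior and may change from line to line.

## 3 Proposed Methods

Both algorithms alternate between approximating $f$ on a candidate region and discarding the parts that cannot contain the maximum. An algorithm that aborts outputs an arbitrary point.

**Matérn priors.** A *level-$j$ cube* is a closed dyadic cube of side $2^{-j}$ in $\mathcal X$. Put
$$\delta_j=2^{-j\nu},\qquad q=\lceil\nu+d/2\rceil,\qquad G_j=\{0,\tfrac1{q2^j},\dots,1\}^d.$$
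Let $P_ju$ interpolate $u$ on $G_j$ by a polynomial of degree at most $q$ in each variable on each level-$j$ cube. The function $P_ju$ is continuous. On a given cube it depends only on the nodes in that cube.

> **Algorithm 1** (depth $J$, oversampling $m$, budget $n$)
>
> 1. Start with the single active cube $\mathcal X$.
> 2. For $j=0,\dots,J$:
>    - For each active cube $Q$, evaluate $f$ on $G_{j+m}\cap Q$ and set $v_Q=\max_QP_{j+m}f$. Abort if this would exceed the budget.
>    - Keep the cubes with $v_Q\ge\max_{Q'}v_{Q'}-2\delta_j$. Their children are the next active cubes.
> 3. Output a maximizer of $P_{J+m}f$ over the kept level-$J$ cubes.

**The SE prior.** Here we square the precision in each round. For a large integer $N$, put
$$\theta_i=\exp(-2^iN^{1/d}\log N),\qquad \tau_i=\theta_i^{1/(2d+2)},\qquad K_i=\lceil3N2^{-i}\rceil+6.$$
An *$m$-stencil* at $z$ is a regular grid of $m^d$ points in $\mathcal X$ with a corner at $z$. With small spacing, it approximates the derivatives of $f$ at $z$ of order less than $m$.

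> **Algorithm 2** (parameter $N$, with $I=\lceil\log_2N\rceil$)
>
> 1. Evaluate a $\lceil10dN^{1/d}\rceil$-stencil at $0$, fine enough that the posterior standard deviation is at most $\theta_0^2$ on $\mathcal X$. Set $A_0=\{x:\hat f(x)\ge\max\hat f-\theta_0/2\}$.
> 2. For $i=0,\dots,I-1$:
>    - Choose a finite $Z_i\subset A_i$ maximizing $\det\Sigma_Z/\tau_i^{2|Z|}$. Abort if $|Z_i|\ge K_i$.
>    - Evaluate an $8d(d+1)$-stencil at each point of $Z_i$, fine enough that the posterior standard deviation is at most $\theta_i^3$ on $A_i$.
>    - Set $A_{i+1}=\{x\in A_i:\hat f(x)\ge\max_{A_i}\hat f-\theta_{i+1}/2\}$.
> 3. Output any point of $A_I$.

Appendix C shows that these steps are possible. Ties are broken by any measurable rule.

## 4 Theoretical Analysis

Table 1 summarizes the results.

**Table 1: Earlier and new bounds, with $L=\log(1/\epsilon)$.**

| Prior | Quantity | Earlier bounds | This paper |
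|---|---|---|---|
| Matérn | $\mathcal R_n$ | polynomial upper bounds | $\exp(-\Theta(n^{2\nu/(2\nu+d)}))$ |
| SE | $\mathcal R_n$ | $\exp(-\Omega(n^{1/d}\log n))$, by a fixed design | $\exp(-\Theta(n^{1+1/d}\log n))$ |
| Brownian | average cost of $\mathbb E\Delta\le\epsilon$ | $\Omega(L\log L)$ and $O(L^2)$ | $(1+o(1))L^2$ |
| Brownian | average cost of $\Pr(\Delta>\epsilon)\le\epsilon$ | $O(L^2)$ | $(2+o(1))L^2$ |

### 4.1 Baseline Results

Write $\alpha=2\nu/(2\nu+d)$.

**Theorem 1** (Lower bounds for every algorithm). *For all large $n$, a Matérn-type prior has $\mathcal R_n\ge\exp(-Cn^\alpha)$, and the SE prior has $\mathcal R_n\ge\exp(-Cn^{1+1/d}\log n)$.*

The hard draws are almost flat, apart from a peak that the algorithm does not see. The proof is in Appendix A.

### 4.2 Main Results

**Theorem 2** (Matérn priors). *For all large $n$, Algorithm 1 with suitable $J$ and $m$ has $\mathbb E\Delta\le\exp(-cn^\alpha)$.*

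**Theorem 3** (The SE prior). *For all large $n$, Algorithm 2 with a suitable $N=\Theta(n)$ uses at most $n$ evaluations and has $\mathbb E\Delta\le\exp(-cn^{1+1/d}\log n)$.*

**Theorem 4** (Exact constants for Brownian motion). *Let $f=W$ on $[0,1]$, and let the algorithm decide when to stop. As $\epsilon\to0$, the smallest expected number of evaluations is*

- *(a) $(1+o(1))\log^2(1/\epsilon)$ under the requirement $\mathbb E\Delta\le\epsilon$;*
- *(b) $(2+o(1))\log^2(1/\epsilon)$ under the requirement $\Pr(\Delta>\epsilon)\le\epsilon$.*

### 4.3 Proof Sketch

For continuous $u$, let $\mathcal T_J(u)$ be the set of cubes $Q$, of any level $j\le J$, with
$$\max_Qu\ge\max u-4\delta_j.$$
Theorem 2 rests on the following bound.

**Lemma 5.** *For a Matérn-type prior, all $J\ge0$ and all $\lambda\ge1$,*
$$\Pr\big(|\mathcal T_J(f)|\ge C(J+\lambda)\big)\le e^{-\lambda}.$$

To prove it, we raise $f$ by a small bump on each of $k$ near-optimal cubes. A large tree offers many ways to do this. However, the chosen cubes can be recovered from the modified function with $O(J+k)$ bits, by repeatedly looking at its maximizer. Large trees must therefore be rare. This is a multiscale relative of the isolation arguments of Mulmuley, Vazirani, and Vazirani (1987) and Beier and Vöcking (2006).

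Each cube in the tree costs $O(J^{d/(2\nu)})$ evaluations. A budget of order $J^{1+d/(2\nu)}=J^{1/\alpha}$ therefore gives regret $e^{-cJ}$.

The SE space contains no compactly supported bumps, so Theorem 3 needs a different tool. Let $\sigma_Z^{(m)}(x)$ be the standard deviation of $f(x)$ given all derivatives of order less than $m$ on $Z$.

**Lemma 6.** *For the SE prior, every finite $Z\subset\mathcal X$, every $m\ge2d$ and every $x\in\mathcal X$,*
$$\sigma_Z^{(m)}(x)\le\big(C\sigma_Z(x)\big)^{m/d}.$$

The constant does not depend on $Z$, so clustered and degenerate designs need no special treatment. The proof adapts the comparison between multiple and simple zeros due to Waldschmidt (1977) and Skoda (1977). It is made quantitative by $L^2$ extension, as in Demailly (1992).

For Theorem 4, consider a place where $W$ is a distance $D$ below its maximum. Ruling out a hidden peak there with confidence $1-e^{-w}$ takes $w/(2D^2)$ evaluations per unit length. The expected time spent at small distances in $[r,r+dr]$ is about $4r\,dr$. Taking $w=\log(r/\epsilon)$ gives (a), and taking $w=\log(1/\epsilon)$ gives (b).

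Complete proofs are in Appendices B–D.

## 5 Discussions

With a fixed budget, the Bayes regret is governed by how likely the prior is to be nearly flat. For Matérn priors this gives a single formula for every smoothness, whether or not the paths are differentiable.

Our fixed-budget bounds match up to constants in the exponent, and we have not tracked how those constants depend on $d$ or on the length scale. The algorithms know the prior and use exact arithmetic. Algorithm 2, in particular, establishes the optimal rate but is not numerically practical. It remains open whether the same rates can be attained without knowing the smoothness, or by a standard acquisition rule.

---

# Appendix

## A Properties of the Priors and the Lower Bounds

### A.1 Matérn-type priors

**Lemma A.1.**

*(i) For $\lambda\ge1$, with probability at least $1-e^{-\lambda}$, every $j\ge0$ satisfies $\|f-P_jf\|_\infty\le C_1\delta_j\sqrt{j+\lambda}$.*

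*(ii) For every $j\ge0$, $\Pr(\|f\|_\infty\le C_2\delta_j)\ge\exp(-C2^{jd})$.*

*Proof.* Let $s=\nu+d/2$. The Bramble–Hilbert lemma for real orders (Dupont and Scott 1980), Sobolev embedding and scaling give
$$\|u-P_ju\|_\infty\le C\delta_j\|u\|_{H^s}.$$
Put $P_{-1}=0$ and $\zeta_{i,x}=f(x)-P_{i-1}f(x)$ for $x\in G_i$. The standard deviation of a linear functional of $f$ is its norm on $\mathcal H$. Hence $\zeta_{i,x}$ is a centered Gaussian with standard deviation at most $C\delta_i$. Also $|G_i|\le C2^{id}$.

We have $P_if-P_{i-1}f=P_i(f-P_{i-1}f)$, and $P_if\to f$ uniformly. Therefore
$$\|f-P_jf\|_\infty\le C\sum_{i>j}\max_{x\in G_i}|\zeta_{i,x}|\qquad(j\ge-1).\tag{A.1}$$
By a union bound, with probability at least $1-e^{-\lambda}$ all $|\zeta_{i,x}|$ are at most $C\delta_i\sqrt{i+\lambda}$. This proves (i).

For (ii), we use the method of Stolz (1996). By (A.1), it suffices that $|\zeta_{i,x}|\le\delta_j2^{-|i-j|\nu/2}$ for all $i$ and $x$. The inequality of Šidák (1967) says that, for centered jointly Gaussian variables, the probability of such an intersection is at least the product of the individual probabilities. The negative logarithm of that product is at most
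$$C\sum_{i\le j}2^{id}(1+j-i)+C\sum_{i>j}2^{id}\exp(-c2^{(i-j)\nu})\le C2^{jd}.\qquad\square$$

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[0,1]^d$ and vanishes outside $(-\frac12,\frac32)^d$. For a cube $Q=2^{-j}(z+[0,1]^d)$, define
$$\psi_Q(x)=\delta_j\,\psi(2^jx-z).$$
Then $\psi_Q\ge0$ everywhere and $\psi_Q=\delta_j$ on $Q$. At any point, at most $2^d$ bumps of each level are nonzero.

**Lemma A.2.** *Every finite set $S$ of cubes satisfies $\|\sum_{Q\in S}\psi_Q\|_{\mathcal H}^2\le C|S|$.*

*Proof.* It suffices to bound the norm in $H^s(\mathbb R^d)$, where $s=\nu+d/2$. Let $u_j$ be the sum over the $k_j$ cubes of level $j$ in $S$. Bounded overlap gives
$$\|u_j\|_{H^t}\le C\sqrt{k_j}\,2^{j(t-s)}$$
for $t=0$ and $t=\lceil2s\rceil$. Hölder's inequality on the Fourier side extends this to $t=2s$. So, for $i\le j$,
$$|\langle u_i,u_j\rangle_{H^s}|\le\|u_i\|_{H^{2s}}\|u_j\|_{L^2}\le C(k_i+k_j)2^{-(j-i)s}.$$
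Summing over $i$ and $j$ proves the claim. $\square$

### A.2 The SE prior

We use the standard representation
$$f(x)=e^{-|x|^2/2}\sum_\beta\xi_\beta\frac{x^\beta}{\sqrt{\beta!}},\tag{A.2}$$
with independent standard normal $\xi_\beta$. The space $\mathcal H$ consists of the functions $e^{-|x|^2/2}F(x)$, where $F=\sum_\beta c_\beta z^\beta$ has real coefficients and
$$\|F\|^2=\sum_\beta|c_\beta|^2\beta!=\pi^{-d}\int_{\mathbb C^d}|F(z)|^2e^{-|z|^2}<\infty.$$
Cauchy–Schwarz gives $|F(z)|\le\|F\|e^{|z|^2/2}$.

### A.3 The Proof of Theorem 1

**Lemma A.3.** *Suppose that $\max_x\sigma_Z(x)\ge\sigma$ whenever $|Z|\le n+1$. Then, for every $r>0$,*
$$\mathcal R_n\ge r\,e^{-9r^2/\sigma^2}\,\Pr(\|f\|_\infty\le r)^2.$$

*Proof.* Condition on the algorithm's randomness, its observations and $f(\hat x)$. Let $p$ be the conditional probability that $\|f\|_\infty\le r$. If $p>0$, then $f(\hat x)\le r$.

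Choose $x$ with conditional standard deviation at least $\sigma$, and put $Y=f(x)$. The density of $Y+3r$ with respect to the law of $Y$ has second moment at most $e^{9r^2/\sigma^2}$. By Cauchy–Schwarz, conditionally,
$$p^2\le\Pr(Y+3r\ge2r)^2\le e^{9r^2/\sigma^2}\Pr(Y\ge2r).$$
So $\Delta\ge r$ has conditional probability at least $e^{-9r^2/\sigma^2}p^2$. Take expectations and use $\mathbb Ep^2\ge(\mathbb Ep)^2$. $\square$

**Matérn-type priors.** Take the least $i$ with $2^{id}>2^d(n+1)$. For any $Z$ with $|Z|\le n+1$, some level-$i$ bump vanishes on $Z$. By (1) and Lemma A.2, we may take $\sigma=cn^{-\nu/d}$.

Choose $j$ with $2^{jd}=\Theta(n^\alpha)$, and put $r=C_2\delta_j$. Then
$$r^2/\sigma^2\le Cn^{(1-\alpha)2\nu/d}=Cn^\alpha.$$
Lemmas A.1(ii) and A.3 give $\mathcal R_n\ge e^{-Cn^\alpha}$.

**The SE prior.** Let $k=\lceil(n+1)^{1/d}\rceil$. By counting dimensions, some nonzero polynomial of degree at most $k$ in each variable vanishes on $Z$. Normalize its supremum norm on $\mathcal X$ to $1$. Expanding it in Chebyshev polynomials shows that its coefficients are at most $C^k$. Its squared norm is therefore at most $C^k(k!)^d$. By (1), we may take $\sigma=\exp(-Cn^{1/d}\log n)$.

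Put $r=\sigma$. For some $k'=O(n^{1/d})$,
$$\sum_{|\beta|\ge k'}|\beta|\frac{a_0^{|\beta|}}{\sqrt{\beta!}}\le\sum_{l\ge k'}\frac{C^l}{\sqrt{l!}}\le\frac r2 .$$
By (A.2), we have $\|f\|_\infty\le r$ whenever $|\xi_\beta|\le cr$ for $|\beta|<k'$ and $|\xi_\beta|\le|\beta|$ for all other $\beta$. This event has probability at least
$$c\,(cr)^{(k')^d}\ge\exp(-Cn^{1+1/d}\log n).$$
Lemma A.3 completes the proof. $\square$

## B The Upper Bound for Matérn Priors

### B.1 The Proof of Lemma 5

For a set $S$ of cubes, put $h_S=5\sum_{Q\in S}\psi_Q$. The first step is deterministic.

**Lemma B.1** (Decoding). *For every continuous $v$ and every $k\ge1$, at most $2^JC_3^k$ sets $S$ of $k$ cubes satisfy $S\subset\mathcal T_J(v-h_S)$.*

*Proof.* Take such a set $S$ and put $u=v-h_S$. Let $S'\subset S$ be nonempty, with smallest level $j$. A level-$j$ cube in $S'$ contains a point where $u\ge\max u-4\delta_j$. All bumps are nonnegative, so
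$$\max(u+h_{S'})\ge\max u+\delta_j.$$
Hence every maximizer $x$ of $u+h_{S'}$ has $h_{S'}(x)\ge\delta_j$.

Fix an integer $b$ with $5\cdot2^d\,2^{-b\nu}/(1-2^{-\nu})<1$. The cubes of level at least $j+b$ contribute less than $\delta_j$ to $h_{S'}(x)$. So some $Q\in S'$ with level in $[j,j+b)$ has $\psi_Q(x)>0$. Given $x$ and $j$, there are at most $b2^d$ candidates for $Q$.

We can now describe $S$ to someone who knows only $v$. First give the multiset of its levels, for which there are $\binom{J+k}{k}\le2^{J+k}$ possibilities. Then start from $S'=S$, so that $u+h_{S'}=v$ is known, and repeat the following step.

Find the lexicographically first maximizer $x$ of $u+h_{S'}$, and read $j$ from the remaining levels. Name a cube $Q\in S'$ among the candidates. Remove it from $S'$, and subtract $5\psi_Q$ from the function.

After $k$ steps all of $S$ has been named. The claim follows with $C_3=b2^{d+1}$. $\square$

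We use the Cameron–Martin formula. For $h\in\mathcal H$ there is a centered Gaussian variable $\xi(h)$, linear in $h$ and with variance $\|h\|_{\mathcal H}^2$, such that
$$\mathbb EF(f-h)=\mathbb E\big[F(f)\,e^{-\xi(h)-\|h\|_{\mathcal H}^2/2}\big]$$
for every measurable $F\ge0$. Apply this to the indicator of $S\subset\mathcal T_J(\cdot)$ with $h=h_S$, and sum over $S$. Lemmas A.2 and B.1 give
$$\mathbb E\sum_{S\subset\mathcal T_J(f),\ |S|=k}e^{-\xi(h_S)}\le2^JC_4^k.\tag{B.1}$$

Call a set of cubes a *subtree* if it contains the parent of each of its members other than $\mathcal X$. There are at most $2^{2^dN}$ subtrees of size $N$, since each is determined by listing the children of its members in breadth-first order. For each such subtree $U$, the variance of $\xi(h_U)$ is at most $CN$. So, outside an event of probability $e^{-N}$,
$$\xi(h_U)\le C_5N\quad\text{for every subtree $U$ of size $N$}.\tag{B.2}$$

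Let $E$ be the event that (B.2) holds and $|\mathcal T_J(f)|\ge N$. The set $\mathcal T_J(f)$ is a subtree, so on $E$ it contains a subtree $U$ of size exactly $N$. For $1\le k\le N$, the average of $\xi(h_S)$ over the $k$-subsets of $U$ is $(k/N)\xi(h_U)\le C_5k$. By Jensen's inequality, on $E$ the sum in (B.1) is at least
$$\binom Nke^{-C_5k}\ge(N/k)^ke^{-C_5k}.$$
Thus $\Pr(E)\le2^J(C_4e^{C_5}k/N)^k$. Choosing $k=\lfloor N/(C_4e^{C_5+1})\rfloor$ yields
$$\Pr(|\mathcal T_J(f)|\ge N)\le e^{-N}+2^Je^{-k}.$$
This is at most $e^{-\lambda}$ once $N\ge C(J+\lambda)$. $\square$

### B.2 The Proof of Theorem 2

Given $J\ge1$, let $m$ be the least nonnegative integer with $C_12^{-m\nu}\sqrt{2J+m}\le1$. Then $2^{m\nu}\le C\sqrt J$. Apply Lemmas A.1(i) and 5 with $\lambda=J$. With probability at least $1-2e^{-J}$,
$$\|f-P_{j+m}f\|_\infty\le\delta_j\ \text{ for all }j\le J,\qquad\text{and}\qquad|\mathcal T_J(f)|\le CJ.$$

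Work on this event, ignoring the budget for now. At level $j$, every score is at most $M+\delta_j$. An active cube containing a maximizer has score at least $M-\delta_j$, so it is kept. By induction, such a cube is active at every level.

It follows that every kept cube has score at least $M-3\delta_j$, and hence belongs to $\mathcal T_J(f)$. It also follows that $\Delta\le2\delta_J$. The number of evaluations is at most
$$\big(1+2^d|\mathcal T_J(f)|\big)(q2^m+1)^d\le CJ^{1+d/(2\nu)}=CJ^{1/\alpha}.$$
For $J=\lfloor cn^\alpha\rfloor$ this is at most $n$, so the algorithm does not abort.

Off this event, use $\Delta\le2\|f\|_\infty$ and Cauchy–Schwarz:
$$\mathbb E\Delta\le2\delta_J+2\big(\mathbb E\|f\|_\infty^2\big)^{1/2}(2e^{-J})^{1/2}\le e^{-cn^\alpha}.\qquad\square$$

## C The Upper Bound for the Squared Exponential Prior

### C.1 The Proof of Lemma 6

We use two classical results, valid for every plurisubharmonic function $\varphi$ on $\mathbb C^d$.

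- **Ohsawa and Takegoshi (1987)**, in the one-point form used by Demailly (1992). If $\varphi(x)>-\infty$, there is a holomorphic $F_0$ on the unit ball around $x$ with $F_0(x)=1$ and $\int|F_0|^2e^{-\varphi}\le Ce^{-\varphi(x)}$. The constant depends only on $d$.
- **Hörmander (1990, Theorem 4.4.2).** If $\omega$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\omega|^2e^{-\varphi}<\infty$, then $\bar\partial v=\omega$ has a solution with $\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|\omega|^2e^{-\varphi}$.

Let $G$ be entire with $\|G\|\le1$, and suppose that it vanishes to order $m$ at each point of $Z$. By the analogue of (1) for derivatives, it suffices to show that $|G(x)|^{d/m}\le C\sigma_Z(x)$. We may assume $G(x)\ne0$. Put $\varphi=(2d/m)\log|G|$, and take $F_0$ as above.

Let $\chi$ be a fixed smooth cutoff, translated to $x$. It is supported in the open unit ball around $x$ and equals $1$ on the ball of radius $1/2$. Solve $\bar\partial v=F_0\bar\partial\chi$ using the weight $\varphi+2d\log|z-x|$. The right side vanishes where $|z-x|<1/2$, so
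$$\int|v|^2e^{-\varphi}\,|z-x|^{-2d}(1+|z|^2)^{-2}\le Ce^{-\varphi(x)}.$$
Near $x$, the function $v$ is holomorphic and $|z-x|^{-2d}$ is not integrable. Hence $v(x)=0$. So $F=\chi F_0-v$ is entire, $F(x)=1$, and
$$\int|F|^2e^{-\varphi}(1+|z|^2)^{-d-2}\le C|G(x)|^{-2d/m}.\tag{C.1}$$

Near any $z_0\in Z$, the weight $e^{-\varphi}$ is at least a positive multiple of $|z-z_0|^{-2d}$. So (C.1) forces $F(z_0)=0$. Moreover,
$$e^{\varphi(z)}\le e^{(d/m)|z|^2}\le e^{|z|^2/2},$$
and therefore (C.1) gives $\|F\|\le C|G(x)|^{-d/m}$.

Replace the Taylor coefficients of $F$ by their real parts. This preserves its values at $x$ and on $Z$, and it does not increase the norm. By (1),
$$e^{-|x|^2/2}\le\sigma_Z(x)\|F\|\le C\sigma_Z(x)|G(x)|^{-d/m}.$$
Since $\mathcal X$ is bounded, the claim follows. $\square$

### B.2 Near-Ties Are Rare

Call $Z$ *$\tau$-independent* if $\sigma_{Z\setminus\{z\}}(z)\ge\tau$ for every $z\in Z$. Subsets inherit this property.

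**Lemma C.1.** *Let $0<\theta<1$ and $\tau=\theta^{1/(2d+2)}$. The probability that $\{f\ge M-\theta\}$ contains a $\tau$-independent set of $K$ points is at most*
$$\Pr(\|f\|_\infty>1/\theta)+4\theta^{-2}\big(CK^d\sqrt\theta\big)^K.$$

*Proof.* Cover $\mathcal X$ by at most $C(K/\tau)^d$ closed cells of diameter at most $\tau/(2K)$. Fix cells $B_1,\dots,B_K$ that contain some $\tau$-independent tuple, and fix one such tuple with $y_l\in B_l$. Fix also an interval of length $2\theta$. We bound the probability that all $K$ numbers $\max_{B_l}f$ lie in this interval.

The vector $t=(f(y_l))_l$ has a covariance matrix $\Sigma$ with $(\Sigma^{-1})_{ll}\le\tau^{-2}$ and $\det\Sigma\ge\tau^{2K}$. Its density is therefore at most $\tau^{-K}$. Write $f=g+h_t$, where $h_t$ is the conditional mean given $t$ and $g$ is independent of $t$. Then
$$\|h_t\|_{\mathcal H}^2=t^\top\Sigma^{-1}t\le K^2|t|_\infty^2/\tau^2.$$
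Every $h\in\mathcal H$ is $\|h\|_{\mathcal H}$-Lipschitz, because $\mathbb E(f(x)-f(y))^2\le|x-y|^2$. Hence $|h_t-t_l|\le|t|_\infty/2$ on $B_l$.

Condition on $g$. Given two vectors $t$ and $t'$, choose $l$ with $|t_l-t'_l|=|t-t'|_\infty$. Applying the last bound to $h_{t-t'}$ shows that the two maxima over $B_l$ differ by at least $|t-t'|_\infty/2$. So the vectors that put all $K$ maxima in our interval lie in a box of side $4\theta$. This box has probability at most $(4\theta/\tau)^K$.

If $|M|\le1/\theta$, then $[M-\theta,M]$ lies in one of at most $4\theta^{-2}$ fixed intervals of length $2\theta$. Take a union bound over these intervals and over the tuples of cells, and use $\theta\tau^{-d-1}=\sqrt\theta$. $\square$

### C.2.1 Feasibility of Algorithm 2

Finite differences of $f$ converge in mean square to its derivatives. The best linear predictor of $f(x)$ from finitely many derivatives has coefficients bounded uniformly in $x$. So sufficiently fine $m$-stencils on $Z$ give a posterior standard deviation of at most $\sigma_Z^{(m)}$ plus any prescribed positive tolerance, uniformly on $\mathcal X$.

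In step 1, put $m_0=\lceil10dN^{1/d}\rceil$. By (A.2), for large $N$,
$$\sigma_{\{0\}}^{(m_0)}(x)^2\le\sum_{l\ge m_0}\frac{(da_0^2)^l}{l!}\le m_0^{-m_0/2}\le\theta_0^5.$$

In step 2, we use $\det\Sigma_{Z\cup\{x\}}=\sigma_Z(x)^2\det\Sigma_Z$. A set with two points closer than $\tau_i$ is improved by deleting one of them. It thus suffices to consider sets of bounded size, and a maximizer $Z_i$ exists because $A_i$ is compact.

Deleting a point does not improve $Z_i$, so it is $\tau_i$-independent. Adding a point does not improve it either, so $\sigma_{Z_i}\le\tau_i$ on $A_i$. Lemma 6 with $m=8d(d+1)$ then gives $\sigma^{(m)}_{Z_i}\le C\theta_i^4<\theta_i^3$ on $A_i$, as required.

### C.3 The Proof of Theorem 3

The number of evaluations is always at most $m_0^d+C\sum_{i<I}K_i\le CN$. We may therefore take $N=\Theta(n)$.

Put $\Lambda=N^{1+1/d}\log N$. Given the data, $f-\hat f$ is a centered Gaussian process whose increments have standard deviation at most $|x-y|$. Suppose that its standard deviation is at most $\sigma\le1/2$ on a set $A$ determined by the data. Dudley's entropy bound and the Borell–TIS inequality (Adler and Taylor 2007) give
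$$\sup_A|f-\hat f|\le C\sigma\big(\sqrt{\log(1/\sigma)}+\sqrt\Lambda\big)$$
with conditional probability at least $1-e^{-\Lambda}$.

So, outside an event of probability $(I+1)e^{-\Lambda}$, the error is at most $\theta_0/4$ on $\mathcal X$ in step 1, and at most $\theta_i^2/4=\theta_{i+1}/4$ on $A_i$ in round $i$. By induction, every $A_i$ then contains the maximizers of $f$ and lies in $\{f\ge M-\theta_i\}$.

In that case, an abort in round $i$ implies the event of Lemma C.1 with $\theta=\theta_i$ and $K=K_i$. For large $N$ we have $CK_i^d\le\theta_i^{-1/6}$. The probability of that event is thus at most
$$Ce^{-c/\theta_i^2}+4\theta_i^{K_i/3-2}\le5e^{-\Lambda}.$$

Altogether, $\Delta\le\theta_I\le e^{-\Lambda}$ outside an event of probability $6(I+1)e^{-\Lambda}$. Cauchy–Schwarz, as in Section B.2, gives $\mathbb E\Delta\le e^{-c\Lambda}$. $\square$

## D Exact Constants for Brownian Motion

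### D.1 Basic Properties

Put $L=\log(1/\epsilon)$ and $D_t=M-W_t$. Fix a small $\eta>0$. All limits are taken as $\epsilon\to0$ with $\eta$ fixed, and we let $\eta\to0$ at the end.

Once $0$ and $1$ have been evaluated, the conditional law of $W$ in each gap between evaluated points is a Brownian bridge. Consider a gap of length $h$ and a line lying $a>0$ and $b>0$ above the two endpoint values. Then
$$\Pr(\text{the bridge crosses the line})=e^{-2ab/h}.\tag{D.1}$$
If $\ell$ is linear on the gap, with end values $a,b>0$, then
$$\int\ell_t^{-2}\,dt=\frac h{ab}.\tag{D.2}$$

The increments of $W$ before and after $t$ are independent. So, for a standard normal $\gamma$, the reflection principle gives
$$\Pr(D_t\le r)=\Pr(\sqrt t\,|\gamma|\le r)\Pr(\sqrt{1-t}\,|\gamma|\le r)\le\frac{2r^2}{\pi\sqrt{t(1-t)}}.\tag{D.3}$$
Hence $V(r)=\int_0^1\Pr(D_t\le r)\,dt$ is at most $\min(1,2r^2)$. By dominated convergence, $V(r)\sim2r^2$ as $r\to0$.

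We treat both parts of Theorem 4 together, with $\kappa=1$ in part (a) and $\kappa=0$ in part (b). For $r\ge\epsilon'$, define
$$w(r)=w_0+\kappa\log(r/\epsilon'),\qquad\phi(r)=w(r)/r^2.$$
The parameters, chosen below, satisfy $1\le w_0=O(L)$ and $L'=\log(1/\epsilon')=\Theta(L)$. The function $\phi$ is decreasing, with $-\phi'(r)=(2w(r)-\kappa)/r^3$. Integrating $-\phi'$ against $V(r-\epsilon')$ and against $V(r)$ shows that
$$\mathbb E\int_0^1\phi(D_t+\epsilon')\,dt\quad\text{and}\quad\mathbb E\int_0^1\phi(\max(D_t,\epsilon'))\,dt$$
are both equal to
$$4w_0L'+2\kappa L'^2+o(L^2).\tag{D.4}$$

Finally, let $\hat M$ be the best observed value. Let $\ell_t\ge\epsilon'$ be the linear interpolation of $\hat M+\epsilon'-W_t$ between the evaluated points.

### D.2 The Lower Bound in Theorem 4

Take $\epsilon'=\epsilon^{1-\eta}$. Put $w_0=1$ in (a) and $w_0=(1-\eta)L$ in (b). Consider an algorithm that meets the requirement, and add evaluations at $0$, $1$ and $\hat x$. Let $N$ be the resulting number of gaps. We may assume $\mathbb EN\le3L^2$.

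By Markov's inequality, with probability $1-o(1)$ the final data satisfy two conditions. First, $N\le L^3$. Second, the conditional expectation of $M-\hat M$ in (a), or the conditional probability of $M-\hat M>\epsilon$ in (b), is at most $L\epsilon$.

Fix such data, and take a gap of length $h$ on which $\ell$ has end values $a\le b$. In case (b), (D.1) gives $2ab/h\ge L-\log L$. In case (a), apply (D.1) at the level $\hat M+\epsilon'+\eta a$ to get
$$\eta a\exp\big(-2(1+\eta)^2ab/h\big)\le L\epsilon.$$
In both cases, for small $\epsilon$,
$$2(1+\eta)^2ab/h\ge\max\{w(a)+1,\ \eta L/2\}.\tag{D.5}$$

The $\ell^{-2}$-weighted average of $\log(\ell/a)$ over the gap is at most $a\int_a^\infty r^{-2}\log(r/a)\,dr=1$. So (D.2) and (D.5) give
$$\int_{\text{gap}}\phi(\ell_t)\,dt\le\frac h{ab}\big(w(a)+1\big)\le2(1+\eta)^2.$$

By (D.1), (D.5) and a union bound over the gaps, with conditional probability $1-o(1)$ the path never exceeds its linear interpolant by more than $\eta\ell_t$. In that case $D_t+\epsilon'\ge(1-\eta)\ell_t$. Since $\phi$ decreases and $w$ does not, this implies $\phi(D_t+\epsilon')\le(1-\eta)^{-2}\phi(\ell_t)$. Thus, with probability $1-o(1)$,
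$$Y:=\int_0^1\phi(D_t+\epsilon')\,dt\le2\Big(\frac{1+\eta}{1-\eta}\Big)^2N.\tag{D.6}$$

It remains to control $Y$ on the exceptional event. Let $J$ be the least integer with $2^{-J/2}\le\epsilon'$. For $j\le J$, the set $\{t:D_t\le2^{-j/2}\}$ is covered by the level-$j$ intervals of $\mathcal T_J(W)$. Splitting the integral at these thresholds gives $Y\le CL|\mathcal T_J(W)|$.

Adding a constant to $W$ does not change $\mathcal T_J$, so Lemma 5 applies and gives $\mathbb EY^2=O(L^4)$. The exceptional event therefore contributes $o(L^2)$ to $\mathbb EY$. By (D.4) and (D.6), $\mathbb EN\ge(1-O(\eta))L^2$ in (a), and $\mathbb EN\ge(2-O(\eta))L^2$ in (b). $\square$

### D.3 The Upper Bound in Theorem 4

Take $\epsilon'=\epsilon/2$. Put $w_0=\eta L$ in (a) and $w_0=(1+\eta)L$ in (b). The algorithm has two stages. The first is a low-confidence version of the bisection method of Grill, Valko, and Munos (2018).

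**Stage 1.** Evaluate $0$ and $1$, and make $[0,1]$ active. In round $j=0,1,\dots$, put $\rho_j=L^{1/4}2^{-j/2}$. Bisect each active interval whose larger endpoint value exceeds $\hat M+\epsilon'-\rho_j$, using the value of $\hat M$ at the start of the round. Its halves become active, and all other active intervals are retired. Abort if the round would bring the number of evaluations above $L^{7/4}$.

**Stage 2.** Freeze $\hat M$ and $\ell$. Cut each gap into the fewest pieces on which $\int\phi(\ell_t)\,dt\le2(1-\eta)^2$, and evaluate the cut points. If all of them satisfy $\hat M+\epsilon'-W_t\ge(1-\eta)\ell_t$, output the point attaining $\hat M$. Otherwise abort.

After an abort, run the algorithm of Theorem 2 from scratch, with $O(L^2)$ evaluations and unconditional expected regret at most $\epsilon^2/4$.

**Stage 1 rarely aborts.** Bisection requires $\rho_j>\epsilon'$, so there are $O(L)$ rounds. When a level-$j$ interval is created, the path on it exceeds its larger endpoint value by $\rho_j$ with conditional probability at most $e^{-2\sqrt L}$. At most $O(L^{7/4})$ intervals are created. So, with probability $1-o(1)$, this happens for none of them.

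On that event, $M\le\hat M+\max(\epsilon',\rho_j)$ at the start of round $j$. Every bisected interval then has an endpoint with $D_t\le2\rho_j$. By (D.3), the expected number of such points in $2^{-j}\mathbb Z\cap[0,1]$ is $O(\sqrt L)$. Summing over the rounds gives $O(L^{3/2})$. By Markov's inequality, stage 1 aborts with probability $o(1)$.

**Cost.** After a completed stage 1, every gap has $ab/h\ge\sqrt L$. By (D.1), the event
$$|\hat M+\epsilon'-W_t-\ell_t|\le\eta\ell_t\quad\text{for all }t$$
has conditional probability at least $1-2L^{7/4}e^{-2\eta^2\sqrt L}=1-o(1)$. On this event stage 2 does not abort. The fallback therefore costs $o(L^2)$ in expectation.

On the same event, $M\le\hat M+\epsilon'$, and so $(1+\eta)\ell_t\ge\max(D_t,\epsilon')$. Hence
$$\phi(\ell_t)\le(1+\eta)^2\phi(\max(D_t,\epsilon')).$$
The integral $\int\phi(\ell_t)\,dt$ is determined by stage 1, and the bound on the conditional probability is uniform. So the expected number of pieces is at most
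$$L^{7/4}+(1+o(1))\frac{(1+\eta)^2}{2(1-\eta)^2}\ \mathbb E\int_0^1\phi(\max(D_t,\epsilon'))\,dt.$$
By (D.4), the total expected cost is $(1+O(\eta))L^2$ in (a) and $(2+O(\eta))L^2$ in (b).

**Accuracy.** Condition on both stages, with no abort. Take a piece of length $h$ on which $\ell$ has end values $a\le b$. By (D.2), $2(1-\eta)^2ab/h\ge w(a)$. By (D.1), for $y\ge0$ the path on this piece exceeds $\hat M+\epsilon'+y$ with probability at most
$$\exp\big(-w(a)(1+y/a)\big).$$

In case (a), the integral of this bound over $y$ is at most $ae^{-w(a)}=\epsilon'\epsilon^\eta$. There are $O(L^2)$ pieces in expectation. Including the fallback,
$$\mathbb E\Delta\le\epsilon/2+O(L^2\epsilon^{1+\eta})+\epsilon^2/4\le\epsilon.$$
In case (b), take $y=0$ and apply Markov's inequality to the fallback:
$$\Pr(\Delta>\epsilon)\le O(L^2\epsilon^{1+\eta})+\epsilon/4\le\epsilon.$$
Letting $\eta\to0$ completes the proof of Theorem 4. $\square$
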